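# A TWO-LEVEL ALGORITHM WITH A CUBE-ROOT NUMBER OF CYCLES FOR TWO-STAGE LINEAR PROGRAMS WITH REVERSIBLE ACTIVITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage linear programs with $m$ linking variables and $n$ activities, each of which can be run in either direction at a positive cost. A parameter $\rho\ge1$ measures the disparity between the two costs, and nothing is assumed about the conditioning of the matrix. For $0<\varepsilon\le1$, a two-level algorithm finds a plan within a factor $1+\varepsilon$ of the optimum in $O((m\rho/\varepsilon)^{1/3})$ cycles, apart from logarithmic factors in $m,n,\rho$ and $1/\varepsilon$. With probability 0.99, the number of columns reported in each cycle is polynomial in $m$, $1/\varepsilon$, $\log n$ and $\log\rho$. The earlier bounds are $m^{1/3}(\rho/\varepsilon)^{2/3}$ and $m^{1/2}$. For $\rho=1$ and a factor $\alpha\ge2$, the count becomes $1+(m/\alpha^2)^{1/3}$. We prove that this last count is optimal up to logarithmic factors among all schemes with messages of polynomial length, already for programs with polynomially many columns. The dependence on small $\varepsilon$ and on $\rho$ is not shown to be optimal.

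## 1. Introduction.

When a plan for two periods is prepared by two organizational units, and deviations in either direction have their prices, we meet a program of the following form:

$$
\begin{aligned}
&\text{Minimize} && \sum_{j=1}^{n}\max(c_jx_j,\,-d_jx_j)\\
&\text{s.t.} && A^1x^1+y=b^1,\\
& && -y+A^2x^2=b^2 .
\end{aligned}\tag{1.1}
$$

The linking variable $y$ is an $m$-vector, and all variables are unrestricted in sign. Activity $j$ costs $c_j>0$ per unit in the forward direction and $d_j>0$ per unit in the reverse direction. Its column $a_j$ and its costs are known only to the unit that owns it. We put

$$\rho=\max_j\frac{c_j+d_j}{2\min(c_j,d_j)} .$$

The case $\rho=1$ is weighted $\ell_1$-minimization, whose dual is Chebyshev approximation. An ordinary program with positive costs and $x\ge0$ has the same optimal value as (1.1) if $d_j\ge-a_j'\pi^\circ$ for all $j$, where $\pi^\circ$ is one of its optimal dual solutions and a prime denotes transposition.

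Aonuma [1], following Beale [5], treated two-stage programs by alternating between the units and a coupling problem. His purposes were to keep the submodels at separate units of a computer network and to work within a small core memory. He measured convergence by the number of cycles, and found it surprisingly small on his test problems. This raises the question of how small the number can be made in general, when the units may compute whatever they like but may report only a summary of their data.

In this article a *cycle* consists of one report from each unit, which the coordinator makes public. We obtain the following results, where $\tilde O$ suppresses logarithmic factors in $m,n,\rho$ and $1/\varepsilon$.

(1) A plan within a factor $1+\varepsilon$, $0<\varepsilon\le1$, and prices certifying this factor can be found in $\tilde O((m\rho/\varepsilon)^{1/3})$ cycles. With probability 0.99, each cycle carries $\tilde O(m^2/\varepsilon)$ columns.

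(2) For $\rho=1$, a factor $\alpha\ge2$ is attained in $\tilde O(1+(m/\alpha^2)^{1/3})$ cycles. Conversely, with reports of $s\ge m$ bits, every scheme needs $\Omega((m/(\alpha^2\log s))^{1/3})-2$ cycles on some programs with polynomially many columns in $s$. The contents of the reports are unrestricted.

Three kinds of earlier methods give bounds on the number of cycles. Column generation [11], combined with Clarkson's sampling [10], finds an exact solution in $O(m\log n)$ cycles; see Assadi, Karpov and Zhang [3]. The interior point method of Lee and Sidford [15] needs $\tilde O(m^{1/2})$ steps, and Liu et al. [16] implement it with $\tilde O(m^2)$ memory. The exponent $1/3$ appeared in the flow algorithm of Christiano et al. [9] and was developed for Chebyshev approximation in [12], [8] and [13]. The closest result to ours is that of Jambulapati, Liu and Sidford [13], which gives $\tilde O(m^{1/3}(\rho/\varepsilon)^{2/3})$ cycles for (1.1). It beats the interior point bound when $\rho/\varepsilon\ll m^{1/4}$. Result (1) halves the exponent of $\rho/\varepsilon$ and extends this range to $\rho/\varepsilon\ll m^{1/2}$. Their steps are linear systems, whereas ours are larger convex problems, so we claim no saving in computing time.

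The known lower bounds are of a different nature. Those of Nemirovski [17] and Bubeck et al. [6] concern queries to an oracle. The main bounds of Arjevani and Shamir [2] restrict the operations of the units. That of [3] allows arbitrary reports, but concerns exact solutions in two dimensions. Our proof of (2) combines a chain of nearly orthogonal vectors, as in [17], with pointer chasing [18].

Our algorithm also has borrowed parts. The initial columns form a barycentric spanner [4], and the reporting rule is a variant of Clarkson's. The coupling problem is a determinant maximization of John's type [14], related to the ellipsoids that Burrell and Todd [7] build from two-sided constraints. The new step is to carry the average of the inverse matrices from one phase into the objective of the next. A constraint that was nearly tight in one phase can then be violated only slightly in the next, and this squares the error.

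We do not settle the whole question. The lower bound does not show that the factor $(\rho/\varepsilon)^{1/3}$ is needed, and for programs with unbounded $\rho$ we do not improve the interior point bound.

The algorithm is developed in Section 2 and the lower bound is proved in Section 3. Section 4 treats several stages and the use of auxiliary memory.

## 2. A Two-level Algorithm.

Put $b=b^1+b^2$. After elimination of $y$, the dual of (1.1) is

$$[D]:\qquad Z=\max\ b'\pi\quad\text{s.t.}\quad -d_j\le a_j'\pi\le c_j\quad(j=1,\dots,n).$$

Let $Z(J)\ge Z$ be the optimal value when only the columns in $J$ are retained. The coordinator knows $b^1,b^2,n$ and $\rho$. We assume that $b\ne0$, that $n\ge2$, and that the columns span $R^m$. The last assumption loses nothing, because their span becomes known in the first cycle.

Put $\hat a_j=2a_j/(c_j+d_j)$. In the first cycle each unit selects, among its own vectors $\hat a_j$, a basis of their span with the largest volume, and reports those columns. Let $S$ be the set of reported columns, so that $|S|\le2m$. By Cramer's rule, every $\hat a_j$ is a combination of at most $m$ of the $\hat a_i$, $i\in S$, with coefficients in $[-1,1]$.

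**Lemma 1.** $Z(S)/(2m\rho)\le Z\le Z(S)$.

*Proof:* If $\pi$ satisfies the constraints in $S$, then $|\hat a_i'\pi|\le2$ for $i\in S$. Hence, for every $j$,
$$|a_j'\pi|\le m(c_j+d_j)\le2m\rho\min(c_j,d_j),$$
and $\pi/(2m\rho)$ is feasible for $[D]$. ∎

We now fix a target value $v>0$ and put

$$e=b/v,\qquad q_j=\hat a_j+\theta_je,\qquad \theta_j=\frac{d_j-c_j}{c_j+d_j}.$$

On the hyperplane $e'\pi=1$ we have

$$1-q_j'\pi=\frac{2(c_j-a_j'\pi)}{c_j+d_j},\qquad 1+q_j'\pi=\frac{2(d_j+a_j'\pi)}{c_j+d_j}.\tag{2.1}$$

Thus the $j$-th constraint of $[D]$ reads $|q_j'\pi|\le1$. Let $0<\gamma\le1$ and $\delta=\gamma/(2\rho)$.

**Lemma 2.** (1) If $\xi\ge0$, $e'\pi=1$ and $|q_j'\pi|\le1+\xi$ for all $j$, then $\pi/(1+\rho\xi)$ is feasible for $[D]$ and has value $v/(1+\rho\xi)$.

(2) If $Z(J)\ge(1+\gamma)v$, there is a $\pi^*$ with $e'\pi^*=1$ and $|q_j'\pi^*|\le1-\delta$ for all $j\in J$.

*Proof:* In (1), formula (2.1) gives $a_j'\pi\le c_j+\xi(c_j+d_j)/2\le(1+\rho\xi)c_j$. The other side is similar.

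For (2), take a solution of the constraints in $J$ with value exactly $(1+\gamma)v$, and divide it by $1+\gamma$. Both slacks of constraint $j$ are then at least $\gamma\min(c_j,d_j)/2$, and (2.1) gives the claim. ∎

The coordinator will choose a positive definite matrix $M$, which carries both a price vector and its permitted range of variation. Let $J\supseteq S$ be the set of known columns, and let $G$ be a positive semidefinite matrix to be specified later.

**Coupling Problem.**

$$
C(J,G):\qquad
\begin{aligned}
&\text{Maximize} && \Phi(M)=\ln\det M-\operatorname{tr}(GM)\\
&\text{s.t.} && e'Me=1,\qquad q_j'Mq_j\le1\quad(j\in J),\qquad M\succ0 .
\end{aligned}
$$

The price vector of $M$ is $\pi(M)=Me$, and it satisfies $e'\pi(M)=1$.

**Lemma 3.** Suppose that $Z(J)\ge(1+\gamma)v$. Then $C(J,G)$ has a unique optimal solution. Moreover, it has a feasible solution $M^*$, independent of $G$, such that

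$$\ln\det M-\ln\det M^*\le m\ln(18m/\delta)\tag{2.2}$$

for every $M$ feasible for $C(S,G)$.

*Proof:* A linear change of coordinates adds a constant to $\ln\det$. We may therefore assume that
$$\sum_{i\in S}\hat a_i\hat a_i'+ee'=I .$$
Then $\|e\|\le1$. Also $\|q_j\|^2\le m+1\le2m$, because $q_j$ is a combination of at most $m+1$ of the vectors in this sum, with coefficients in $[-1,1]$.

If $M$ is feasible for $C(S,G)$, the relation $\hat a_i=q_i-\theta_ie$ gives $\hat a_i'M\hat a_i\le4$ for $i\in S$. Hence $\operatorname{tr}M\le8m+1\le9m$ and $\det M\le9^m$.

Let $P$ be the orthogonal projection onto $e^\perp$. With $\pi^*$ from Lemma 2, put
$$M^*=\pi^*\pi^{*\prime}+\frac{\delta}{2m}P .$$
We have $e'M^*e=1$, and $q_j'M^*q_j\le(1-\delta)^2+\delta\le1$ for $j\in J$. Furthermore,
$$\det M^*=(\delta/2m)^{m-1}\|e\|^{-2}\ge(\delta/2m)^m,$$
which proves (2.2). The feasible set is nonempty, convex and bounded, and $\Phi$ is strictly concave and tends to $-\infty$ at singular matrices. So the optimum exists and is unique. ∎

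For a positive semidefinite $H$, define

$$\sigma(H,q)=\sup\{\,2q'h-h'Hh:\ e'h=0\,\}.$$

This function is convex and nonincreasing in $H$, and $\sigma(\lambda H,q)=\sigma(H,q)/\lambda$ for $\lambda>0$. If $H\succ0$ and $e'h=0$, then

$$(q'h)^2\le\sigma(H,q)\,h'Hh .\tag{2.3}$$

**Lemma 4.** Let $M$ be optimal and $\tilde M$ feasible for $C(J,G)$, with price vectors $\pi$ and $\tilde\pi$. For every $q$:

(1) $\sigma(M^{-1},q)=q'Mq-(q'\pi)^2$;

(2) $\sigma(M^{-1},q)\le\sigma(G,q)$;

(3) $\operatorname{tr}(M^{-1}\tilde M)\le m+\operatorname{tr}(G\tilde M)$;

(4) $(\tilde\pi-\pi)'M^{-1}(\tilde\pi-\pi)\le\Phi(M)-\Phi(\tilde M)$.

*Proof:* Choose coordinates in which $M=I$ and $e$ is the first unit vector. Then $\pi=e$, and both sides of (1) equal the squared length of the last $m-1$ components of $q$.

Optimality of $M$ gives, for every feasible $\tilde M$,

$$\operatorname{tr}\big((M^{-1}-G)(\tilde M-M)\big)\le0 .\tag{2.4}$$

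This implies (3), since $\operatorname{tr}(GM)\ge0$. If $e'h=0$, then $M-\lambda hh'$ is feasible for small $\lambda>0$. Substituting it in (2.4) yields $h'M^{-1}h\ge h'Gh$, which implies (2).

For (4), write
$$\tilde M=\begin{pmatrix}1&h'\\ h&Y+hh'\end{pmatrix},\qquad Y\succ0 .$$
Then $\tilde\pi-\pi=(0,h')'$ and $\det\tilde M=\det Y$. By (2.4),

$$\Phi(M)-\Phi(\tilde M)\ge\operatorname{tr}\tilde M-m-\ln\det\tilde M=\|h\|^2+\big[\operatorname{tr}Y-(m-1)-\ln\det Y\big].$$

The bracket is nonnegative, because $\lambda-1-\ln\lambda\ge0$ for every eigenvalue $\lambda$ of $Y$. ∎

We next describe the work of the units. Column $j$ is *violated* by $M$ if $q_j'Mq_j>1$. Fix $\beta\ge2$ and put $g=\lceil\log_\beta n\rceil$.

**Reporting Rule.** When a column is violated for the $i$-th time, its owner reports it with probability $\min(1,\beta^i/n)$, using an independent coin. Reported columns join $J$.

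A column in $J$ is never violated again. Consequently, *every column is violated in at most $g$ cycles*, whatever the coins show.

**Lemma 5.** Let $0<\zeta<1$ and $\omega=(m^2+1)\ln(n+1)+\ln(1/\zeta)$. For a fixed target, with probability at least $1-(R+1)\zeta$, at most $6\beta(1+\omega)$ columns are reported in each of $R$ cycles.

*Proof:* The possible sets of violated columns are cut out by half-spaces from the $n$ points $q_jq_j'$. By Sauer's lemma there are at most $(n+1)^{m^2+1}$ such sets.

Fix one of them, $V$. Let $W$ be the sum of the probabilities of all coins tossed so far for columns in $V$. Consider the quantity that equals $e^W$ until a column of $V$ is reported, and zero afterwards. It is a nonnegative supermartingale, since $(1-p)e^p\le1$. It therefore reaches $e^\omega$ with probability at most $e^{-\omega}$. Thus, except with probability $\zeta$, every such $V$ has $W\le\omega$ as long as none of its columns has been reported.

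The set violated in a given cycle contains no reported column. Its columns violated for the first time have total reporting probability at most $\beta$. Each other column has at most $\beta$ times its previous probability. So, when $W\le\omega$, the expected number of reports is at most $\beta(1+\omega)$. By Chernoff's bound, the number exceeds $6\beta(1+\omega)$ with probability at most $2^{-6\beta(1+\omega)}\le\zeta$. A union bound over the cycles completes the proof. ∎

A *test* of the target $v$ starts with $J=S$ and $G_0=0$. It consists of phases $k=0,\dots,K-1$, each of $2T+g$ cycles, where $T\ge2g$. Before each cycle the coordinator computes $Z(J)$, and *abandons* the test if $Z(J)<(1+\gamma)v$. Otherwise it solves $C(J,G_k)$, and the units apply the reporting rule.

Within phase $k$, let $M_t,\pi_t,\Phi_t$ be the optimal matrix, its price vector and the optimal value in cycle $t$. Among $t=g+1,\dots,g+2T$, let $\Gamma$ consist of $T$ indices with the smallest differences $\Phi_{t-g}-\Phi_t$. At the end of the phase we put

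$$\bar\pi_k=\frac1T\sum_{t\in\Gamma}\pi_t,\qquad G_{k+1}=\frac1T\sum_{t\in\Gamma}M_t^{-1}.\tag{2.5}$$

The set $J$ and the counts of violations are carried over to the next phase. Finally, let

$$\Delta=m\big(\ln(18m/\delta)+K\big).\tag{2.6}$$

**Lemma 6.** If the test is not abandoned, then $\Phi_{t-g}-\Phi_t\le g\Delta/T$ in every phase and for every $t\in\Gamma$.

*Proof:* Take $M^*$ from Lemma 3 for the last coupling problem of the test. Since $J$ only grows, $M^*$ is feasible for all earlier ones. Lemma 4(3) and (2.5) give $\operatorname{tr}(G_{k+1}M^*)\le m+\operatorname{tr}(G_kM^*)$, and hence $\operatorname{tr}(G_kM^*)\le km$.

In phase $k$, therefore,
$$\ln\det M^*-km\le\Phi_t\le\ln\det M_t .$$
By (2.2), the values $\Phi_t$ lie in an interval of length $\Delta$. They are nonincreasing, so the $2T$ differences $\Phi_{t-g}-\Phi_t$ are nonnegative and have sum at most $g\Delta$. Each of the $T$ smallest is at most $g\Delta/T$. ∎

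The next theorem is the central step. It bounds the violation in a phase by a quantity inherited from the preceding phase. It also shows that this quantity can remain large only if the constraint gains slack.

**Theorem 1.** Suppose that the test is not abandoned, and let $\eta\ge(g^3\Delta/T^3)^{1/2}$. Fix a column $j$ and put $\sigma_k=\min(1,\sigma(G_k,q_j))$. Then

$$|q_j'\bar\pi_k|\le1+\eta\sqrt{\sigma_k}-\frac{\sigma_{k+1}}8\qquad(k=0,\dots,K-1).\tag{2.7}$$

*Proof:* Consider phase $k$, and write $q=q_j$ and $u_t=\sigma(M_t^{-1},q)$. If the column is not violated in cycle $t$, Lemma 4(1),(2) gives

$$|q'\pi_t|\le\sqrt{1-u_t}\le1-u_t/2,\qquad u_t\le\sigma_k .\tag{2.8}$$

Suppose that it is violated in a cycle $t\in\Gamma$. Since it is violated at most $g$ times, there is a cycle $\tau$ with $t-g\le\tau<t$ in which it is not violated. The matrix $M_t$ is feasible for the coupling problem of cycle $\tau$. By (2.3), Lemma 4(4), (2.8) and Lemma 6,

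$$|q'\pi_t|\le|q'\pi_\tau|+\sqrt{u_\tau(\Phi_\tau-\Phi_t)}\le1+\sqrt{\sigma_kg\Delta/T}.$$

Let $\Gamma_0$ be the set of cycles in $\Gamma$ in which the column is not violated. Then $T_0=|\Gamma_0|\ge T-g\ge T/2$. Averaging over $\Gamma$, we obtain

$$|q'\bar\pi_k|\le1+\eta\sqrt{\sigma_k}-\frac1{2T}\sum_{t\in\Gamma_0}u_t .$$

On the other hand, $G_{k+1}\succeq T^{-1}\sum_{t\in\Gamma_0}M_t^{-1}$. Monotonicity, homogeneity and convexity of $\sigma$ give

$$\sigma_{k+1}\le\frac{T}{T_0^2}\sum_{t\in\Gamma_0}u_t\le\frac4T\sum_{t\in\Gamma_0}u_t .$$

The last two inequalities prove (2.7). ∎

**Theorem 2.** Under the assumptions of Theorem 1, the vector

$$\bar\pi=\frac1{2^K-1}\sum_{k=0}^{K-1}2^k\bar\pi_k\tag{2.9}$$

satisfies $e'\bar\pi=1$ and, for every column $j$,

$$|q_j'\bar\pi|\le1+4\eta^2+\frac{\eta}{2^K-1}.$$

If $K=1$, then $|q_j'\bar\pi|\le1+\eta$.

*Proof:* The last assertion follows from (2.7) and $\sigma_0\le1$. In general,

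$$\sum_{k=0}^{K-1}2^k\Big(\eta\sqrt{\sigma_k}-\frac{\sigma_{k+1}}8\Big)\le\eta+\sum_{k=1}^{K-1}2^k\Big(\eta\sqrt{\sigma_k}-\frac{\sigma_k}{16}\Big).$$

Each parenthesis on the right is at most $4\eta^2$. Division by $2^K-1$ gives the result. ∎

We can now state the whole procedure for a prescribed $\varepsilon>0$.

**Algorithm.**

*Step 0.* Put $\gamma=\min(\varepsilon,1)/8$ and $\xi=\varepsilon/(4\rho)$. If $\xi<1$, put $\eta=\sqrt{\xi/8}$ and $K=\lceil\log_2(2/\xi)\rceil$. Otherwise put $\eta=\xi$ and $K=1$. With $\Delta$ from (2.6), put
$$T=\max\big(2g,\lceil g(\Delta/\eta^2)^{1/3}\rceil\big).$$

*Step 1.* Collect $S$. Let $L$ be the least integer with $(1+\gamma)^L\ge4m\rho$, and put $v_i=Z(S)(1+\gamma)^{-i}$ for $i=0,\dots,L$.

*Step 2.* Run the tests of all targets $v_i$ in the same cycles, each with its own set $J$ and its own counts.

*Step 3.* Find an $i$ such that the test of $v_{i-1}$ was abandoned and that of $v_i$ was not.

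*Step 4.* Output an optimal plan $(x^1,x^2,y)$ on the columns known when the test of $v_{i-1}$ was abandoned. Output also the prices $\bar\pi/(1+\rho\xi)$, with $\bar\pi$ given by (2.9) for the test of $v_i$.

**Notes:**

1) The coupling problem is a convex program in $m(m+1)/2$ variables. We count cycles and assume that it is solved exactly. Its solution need not be transmitted, because the units can reproduce it from the published columns.

2) The coins affect the length of the reports. The bounds on accuracy and on the number of cycles hold for all outcomes.

3) A single phase has error $\eta$, which recovers the dependence $\varepsilon^{-2/3}$ of [13]. The term $\operatorname{tr}(GM)$ is what replaces $\eta$ by $O(\eta^2)$.

**Theorem 3.** For every feasible program (1.1), every $\varepsilon>0$ and every $\beta\ge2$, the algorithm outputs a feasible plan and a feasible dual solution whose values differ by a factor of at most $1+\varepsilon$. With $\Lambda=\ln(m\rho/\gamma)$, the number of cycles is

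$$R=O\left(\lceil\log_\beta n\rceil\,\Lambda^{4/3}\Big[1+\Big(\frac m{\xi+\xi^2}\Big)^{1/3}\Big]\right),\qquad \xi=\frac{\varepsilon}{4\rho}.$$

With probability at least $0.99$, each cycle carries $O(\beta m^2\gamma^{-1}\Lambda^2\log n)$ columns.

*Proof:* The test of $v_0$ is abandoned at once. That of $v_L$ is never abandoned, since $Z(J)\ge Z\ge2v_L$ by Lemma 1. So the index in Step 3 exists.

The plan costs less than $(1+\gamma)v_{i-1}=(1+\gamma)^2v_i$. Theorem 2 and the choices in Step 0 give $|q_j'\bar\pi|\le1+\xi$ for all $j$. By Lemma 2, the output prices are feasible and have value $v_i/(1+\rho\xi)$. The ratio of the two values is at most
$$(1+\gamma)^2(1+\varepsilon/4)\le1+\varepsilon .$$

The number of cycles is $R=1+K(2T+g)$. Here $K=O(\Lambda)$, $\Delta=O(m\Lambda)$ and $\eta^2\ge(\xi+\xi^2)/16$, which gives the stated bound.

Finally, apply Lemma 5 to each of the $L+1=O(\Lambda/\gamma)$ tests with $\zeta^{-1}=100(L+1)(R+1)$. Then $\omega=O(m^2\Lambda\log n)$, and the bound on the reports follows. ∎

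## 3. The Necessary Number of Cycles.

We now admit arbitrary schemes. In each cycle, each unit sends $s$ bits, which may be any function of its own data, of all earlier reports and of common random numbers. After the last cycle the coordinator announces a number. The scheme *attains the factor* $\alpha$ on a class of programs if, for each of them, this number lies in $[Z,\alpha Z]$ with probability at least $2/3$.

We need a version of the pointer chasing bound [18] for permutations, and include its proof. Let $1\le r\le s$ and $k=(16s)^6$. Let $f_1,\dots,f_r$ be independent uniform permutations of $\{1,\dots,k\}$. The first unit holds those with odd index and the second unit the others. Put $p_0=1$ and $p_t=f_t(p_{t-1})$.

**Lemma 7.** After $r-1$ cycles, the coordinator can guess the parity of $p_r$ with probability at most $1/2+1/15$.

*Proof:* We may fix the common random numbers. Let $W_t$ consist of the reports of the first $t$ cycles together with $p_1,\dots,p_t$. Each component of $W_t$ is a function of one unit's data and of earlier components. Hence the data of the two units are independent given $W_t$.

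Let $\epsilon_t$ be the expected total variation distance between the uniform distribution and the law of $p_{t+1}$ given $W_t$. Then $\epsilon_0=0$.

For $t\le r-2$, let $W$ consist of $W_t$ and the next report of the owner of $f=f_{t+2}$. Let $D_i(W)\in[0,1]$ be the distance from uniformity of the law of $f(i)$ given $W$. Given $W_t$, the other unit's next report and $p_{t+1}$ are independent of $(f,W)$. Therefore

$$\epsilon_{t+1}=E\,D_{p_{t+1}}(W)\le\epsilon_t+\frac1k\sum_{i=1}^kE\,D_i(W).\tag{3.1}$$

The entropy of $W$, in natural units, is at most $r(2s+\log_2k)\le32s^2$. For any set $U$ of $\ell=(16s)^4$ indices, the values of $f$ on $U$ have joint entropy at least $\ell\ln(k-\ell)$. Thus
$$\sum_{i\in U}H(f(i)\mid W)\ge\ell\ln(k-\ell)-32s^2 .$$
Averaging over $U$ gives

$$\frac1k\sum_{i=1}^k\big(\ln k-H(f(i)\mid W)\big)\le\frac{2\ell}k+\frac{32s^2}{\ell}=\frac{17}{8(16s)^2}.$$

By Pinsker's and Jensen's inequalities, the last term of (3.1) is at most $\sqrt{17/16}/(16s)<1/(15s)$. Hence $\epsilon_{r-1}\le1/15$. Since $k$ is even and the guess is a function of $W_{r-1}$, the claim follows. ∎

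**Theorem 4.** Let $s\ge m$ and $\alpha\ge1$. Consider the feasible programs (1.1) with $c_j=d_j=1$, all other data in $\{0,1,-1\}$, and $n\le(16s)^7$. Every scheme with reports of $s$ bits that attains the factor $\alpha$ on this class uses at least

$$\left(\frac{m}{217\,\alpha^2\ln(16s)}\right)^{1/3}-2$$

cycles.

*Proof:* Let $r+1$ be the integer part of the cube root. We may assume $r\ge1$, and clearly $r\le s$. Put
$$k=(16s)^6,\qquad \mu=\frac1{3\alpha(r+1)},\qquad w=\lceil4\mu^{-2}\ln k\rceil .$$
Then $(r+1)w\le m$.

There are vectors $z_1,\dots,z_k\in\{1,-1\}^w$ with $|z_i'z_j|\le\mu w$ for $i\ne j$. Indeed, for random signs, Hoeffding's inequality bounds the failure probability of each pair by $2k^{-2}$, and there are fewer than $k^2/2$ pairs.

Divide $(r+1)w$ of the rows into blocks $0,\dots,r$ of size $w$. From the permutations of Lemma 7 form the following columns, with zeros in all unspecified positions.

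(i) For each $t$ and $i$, the owner of $f_t$ has a column with $z_i$ in block $t-1$ and $-z_{f_t(i)}$ in block $t$.

(ii) For each even $i$, the first unit has a column with $z_i$ in block $r$.

(iii) The first unit has the $m$ unit vectors, so that the program is feasible.

There are at most $(r+2)k\le(16s)^7$ columns. Let $b^1$ have $z_{p_0}$ in block $0$, and let $b^2=0$.

If $p_r$ is even, the columns (i) with $i=p_{t-1}$, together with the column (ii) for $p_r$, add up to $b$. Hence $Z\le r+1$.

If $p_r$ is odd, let $\pi$ have $z_{p_t}/(2\mu w)$ in block $t$ for every $t$, and zeros in the remaining rows. A column (i) with $i=p_{t-1}$ has product zero with $\pi$. For any other column (i) we have $i\ne p_{t-1}$ and, since $f_t$ is a permutation, $f_t(i)\ne p_t$. Its product with $\pi$ is therefore at most 1 in absolute value. The same bound holds for the columns (ii) and (iii). Thus $\pi$ is dual feasible, and
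$$Z\ge b'\pi=\frac1{2\mu}>\alpha(r+1).$$

A number in $[Z,\alpha Z]$ therefore reveals the parity of $p_r$. By Lemma 7, at least $r$ cycles are needed. ∎

**Corollary 1.** Fix an integer $a\ge4$ and allow reports of $m^a$ bits. Consider the feasible programs (1.1) with $c_j=d_j=1$, at most $m^{8a}$ columns, and integer data bounded by $m^a$ in absolute value. For large $m$ and $2\le\alpha\le m^{0.49}$, the least number of cycles that attains the factor $\alpha$ is $(m/\alpha^2)^{1/3}$, up to a factor polynomial in $\log m$.

*Proof:* The lower bound is Theorem 4. For the upper bound, use Theorem 3 with $\beta=2$ and $\varepsilon=\alpha-1$, so that $\xi^2\ge\alpha^2/64$. With probability 0.99, all reports have $\tilde O(m^3)$ bits, which is less than $m^a$ for large $m$. ∎

Thus, on this class, exchanging bases, sensitivity information or any other summary of the permitted length saves at most logarithmic factors over exchanging sampled columns.

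## 4. Several Stages and the Use of Auxiliary Memory.

Suppose that $N$ units own the columns of a program with the costs of (1.1), and let $m$ now be the total number of rows. The number of units entered Section 2 only through $|S|\le2m$, which becomes $|S|\le Nm$. In Lemma 3 the trace is then at most $(4N+1)m$, so it suffices to add $m\ln N$ to $\Delta$. Theorem 3 holds with $\Lambda+\ln N$ in place of $\Lambda$, except that the first cycle carries up to $Nm$ columns.

Suppose instead that the columns lie in auxiliary memory and are read in sequential passes. We assume a core memory of real words in which the coupling problems are solved exactly, and we take $\beta=2$.

In the first pass, put each incoming column on level 0. Whenever a level holds at least $2m$ columns, replace them by a basis of largest volume among their vectors $\hat a_j$, and move that basis to the next level. At most $n/2^i$ columns ever reach level $i$. The set $S$ remaining at the end thus has $O(mg)$ members. Every $\hat a_j$ is a combination of them whose coefficients have absolute sum at most $m^g$. The proofs of Lemmas 1 and 3 apply with these bounds, and $\Lambda$ is multiplied by $O(g)$.

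Each later cycle takes one pass, because the number of earlier violations of a column can be recomputed from the stored matrices $M_t$. For $0<\varepsilon\le1$, the factor $1+\varepsilon$ is therefore attained in $\tilde O((m\rho/\varepsilon)^{1/3})$ passes. With probability 0.99, the core required is polynomial in $m$, $\rho$, $1/\varepsilon$ and $\log n$.

Conversely, one pass with $s$ bits of core can be simulated in two cycles, in which the units in turn read their columns and publish the contents of the core. Hence, for $s\ge m$, half of the bound in Theorem 4 is a lower bound on the number of passes of any method that attains the factor $\alpha$ on that class.

## References

[1] Aonuma, T.: A Two-level Algorithm for Two-stage Linear Programs. *Journal of the Operations Research Society of Japan*, Vol.21, No.2 (1978).

[2] Arjevani, Y., and Shamir, O.: Communication Complexity of Distributed Convex Learning and Optimization. *Advances in Neural Information Processing Systems*, 2015.

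[3] Assadi, S., Karpov, N., and Zhang, Q.: Distributed and Streaming Linear Programming in Low Dimensions. *Proceedings of PODS*, 2019. arXiv:1903.05617.

[4] Awerbuch, B., and Kleinberg, R.: Online Linear Optimization and Adaptive Routing. *Journal of Computer and System Sciences*, Vol.74 (2008), 97-114.

[5] Beale, E.M.L.: The Simplex Method Using Pseudo-basic Variables for Structured Linear Programming Problems. *Recent Advances in Mathematical Programming*. McGraw-Hill, New York, 1963, 133-148.

[6] Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., and Sidford, A.: Complexity of Highly Parallel Non-smooth Convex Optimization. *Advances in Neural Information Processing Systems*, 2019.

[7] Burrell, B.P., and Todd, M.J.: The Ellipsoid Method Generates Dual Variables. *Mathematics of Operations Research*, Vol.10 (1985), 688-700.

[8] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., and Tian, K.: Acceleration with a Ball Optimization Oracle. *Advances in Neural Information Processing Systems*, 2020.

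[9] Christiano, P., Kelner, J.A., Madry, A., Spielman, D.A., and Teng, S.-H.: Electrical Flows, Laplacian Systems, and Faster Approximation of Maximum Flow in Undirected Graphs. *Proceedings of STOC*, 2011.

[10] Clarkson, K.L.: Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM*, Vol.42 (1995), 488-499.

[11] Dantzig, G.B., and Wolfe, P.: Decomposition Principle for Linear Programs. *Operations Research*, Vol.8 (1960), 101-111.

[12] Ene, A., and Vladu, A.: Improved Convergence for $\ell_1$ and $\ell_\infty$ Regression via Iteratively Reweighted Least Squares. *Proceedings of ICML*, 2019.

[13] Jambulapati, A., Liu, Y.P., and Sidford, A.: Improved Iteration Complexities for Overconstrained $p$-Norm Regression. *Proceedings of STOC*, 2022.

[14] John, F.: Extremum Problems with Inequalities as Subsidiary Conditions. *Studies and Essays Presented to R. Courant*. Interscience, New York, 1948, 187-204.

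[15] Lee, Y.T., and Sidford, A.: Path Finding Methods for Linear Programming. *Proceedings of FOCS*, 2014.

[16] Liu, S.C., Song, Z., Zhang, H., Zhang, L., and Zhou, T.: Space-Efficient Interior Point Method, with Applications to Linear Programming and Maximum Weight Bipartite Matching. arXiv:2009.06106.

[17] Nemirovski, A.: On Parallel Complexity of Nonsmooth Convex Optimization. *Journal of Complexity*, Vol.10 (1994), 451-463.

[18] Nisan, N., and Wigderson, A.: Rounds in Communication Complexity Revisited. *SIAM Journal on Computing*, Vol.22 (1993), 211-219.
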